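\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}

\title{\sf Sharp Convergence Rate of the Lifted Lasserre Hierarchy for Two-Piece Polynomial Losses over Wasserstein Balls with Regular Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifted Lasserre hierarchy of Dizon, Huang, Chuong, Li and Jeyakumar approximates the smallest expectation, over a Wasserstein ball, of a loss $\min_k\max_{j\le J}g_j^{(k)}$ with polynomial pieces. We determine its worst-case rate for $J=2$. If the constraints of the support are Archimedean and satisfy the linear independence constraint qualification, the error at level $r$ is $O(r^{-3}\log r)$, uniformly in the sample. Two explicit cubics on the unit ball of $\R^3$ attain this rate, logarithm included. The best bound previously available was $O(r^{-2})$. The logarithm disappears if certain products of constraints are added to the hierarchy, or if no support constraint is active at the minimizers of the dual subproblems. The rate $r^{-3}$ is then optimal. With three quadratic pieces, the error can already be $\Omega(r^{-2})$.
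\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\tag{EP}\label{EP}
\min_{\mathbb Q\in\mathbb B_\varepsilon(\widehat{\mathbb P})}\mathbb E^{\mathbb Q}[g(\xi)],\qquad
g(\xi)=\min_{k=1,\dots,K}\ \max_{j=1,\dots,J}g_j^{(k)}(\xi).
\end{equation}
The $g_j^{(k)}$ are polynomials, and the distributions live on $\Xi=\{\xi\in\R^m:h_1(\xi)\ge0,\dots,h_L(\xi)\ge0\}$, where the $h_\ell$ are polynomials too. They range over the quadratic Wasserstein ball of radius $\varepsilon>0$ around the empirical distribution $\widehat{\mathbb P}$ of $\widehat\xi_1,\dots,\widehat\xi_N\in\Xi$. Dizon et al.\ \cite{DHCLJ} replace each inner maximum by an epigraph variable. They obtain a hierarchy of semi-definite programs (SDPs) and prove that it converges, without a rate. We ask how far this convergence theorem can be strengthened.

\textbf{Motivation.} The first case in which the lifting is needed is $J=2$. We call such a loss \emph{two-piece}, whatever the value of $K$. Examples are the absolute value and the positive part of a polynomial, and the revenue model of \cite[Section 5.1]{DHCLJ}. That model was solved there only at the lowest level, so it is natural to ask what higher levels can guarantee.

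\textbf{Rates for the Lasserre hierarchy.} Sharp rates for polynomial optimization were found recently. For general Archimedean constraints the worst-case error is $\Theta(r^{-2}\log^4r)$ \cite{Betal,ZG}. Blomenhofer et al.\ \cite[Theorem 2.19]{Betal} announce, with a formal verification, the rate $O(r^{-4})$ under the linear independence constraint qualification (LICQ). They also state the rate $O(r^{-2})$ under a linear error bound, and show it to be sharp on the epigraph of a maximum of four quadratics \cite[Example 2.22--Remark 2.24]{Betal}.

Suppose that the $h_\ell$ satisfy LICQ. For $J=1$ the lifted constraints do too. For $J\ge2$ they satisfy the Mangasarian--Fromovitz condition, and hence a linear error bound, but LICQ fails where two active pieces are tangent. The results above then give $O(r^{-2})$. Relaxations of min-max problems were studied earlier in \cite{LL,Bach}. Zhang and Zhong \cite{ZZ} bound the error of Wasserstein moment relaxations in a different regime, with the level fixed and $\varepsilon\to0$.

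\textbf{Approach and methodology.} We localize a pseudo-expectation with a polynomial kernel, in the spirit of \cite{FF,LS}, and replace the two pieces by quadratics. Yuan's lemma \cite{Yuan} combines two quadratic forms with constant weights. Constant weights are not enough here, and we let them vary in one direction. The lower bounds apply classical polynomial inequalities to the multipliers of a certificate. This technique is due to Stengle \cite{Stengle}; see also \cite{BS}.

\textit{\textsf{Key contributions.}} All statements concern Archimedean supports.
\begin{itemize}
\item For two-piece losses and supports satisfying LICQ, the error is $O((1+\varepsilon^{-1})r^{-3}\log r)$. The constant does not depend on $N$ or on the sample, and no convexity is assumed (Theorem~\ref{thm:rate}).
\item On one fixed instance with two cubic pieces on a ball, the error is $\Theta(r^{-3}\log r)$ for every $\varepsilon\in(0,1)$ (Theorem~\ref{thm:lower}(a)).
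\item For two-piece losses the bound improves to $O(r^{-3})$ in two situations: under LICQ once products of constraints are added, and without LICQ if no $h_\ell$ vanishes at a minimizer of a dual subproblem. Both bounds are attained (Theorem~\ref{thm:lower}(b)).
\item None of these bounds extends to $J=3$ (Theorem~\ref{thm:lower}(c)). The example is a three-piece variant of the one in \cite{Betal}.
\end{itemize}

\textit{\textsf{Originality.}} The worst-case exponent for two pieces thus lies strictly between the known exponents $2$ and $4$. The main new tool is a version of Yuan's lemma that allows linear terms and a cubic error (Lemma~\ref{lem:yuan}). The logarithm has a separate cause. The multipliers of the two pieces are sums of squares whose sum is close to $1$, and this limits how fast they can change near the boundary of $\Xi$.

\textit{\textsf{Organization.}} Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists open questions. Two auxiliary lemmas are proved in the appendix.

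\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|f\|$ for the sum of the absolute values of the coefficients of $f$. For quadratic forms, $A\succeq B$ means that $A-B$ is non-negative. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Wasserstein Ambiguity and the Lifted Hierarchy}

Let $\Q(h)$ be the quadratic module generated by $h_1,\dots,h_L$.

\begin{assumption}[\textbf{Archimedean condition}]\label{ass}
The set $\Xi$ is non-empty, and $M-|\xi|^2\in\Q(h)$ for some $M$.
\end{assumption}

We say that \emph{LICQ holds} if, at each $\xi\in\Xi$, the gradients $\nabla h_\ell(\xi)$ with $h_\ell(\xi)=0$ are linearly independent. The usual descriptions of ellipsoids, boxes and full-dimensional simplices satisfy both conditions.

Given pieces $g_1,\dots,g_J$, fix numbers with $\tau_2<g_j<\tau_1$ on $\Xi$ for all $j$. Let $\Q_r\subset\R[\xi,t]$ consist of the polynomials
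\[
\sigma_0+\sum_\ell\sigma_\ell h_\ell+\sum_{j=1}^J\eta_j\,(t-g_j)+\eta_{J+1}(\tau_1-t)+\eta_{J+2}(t-\tau_2),
\]
where the multipliers are sums of squares and every term has degree at most $2r$. Define $\Q_r^+\supseteq\Q_r$ by adding the generators $h_S$ and $h_S\,(t-g_j)$, where $h_S=\prod_{\ell\in S}h_\ell$ and $S\subseteq\{1,\dots,L\}$. For a ball and $J=2$ this adds two generators.

Under Assumption~\ref{ass}, the modules $\bigcup_r\Q_r$ and $\bigcup_r\Q_r^+$ are Archimedean. If $\Xi$ has an interior point, so does the lifted set, and then $\Q_r$ and $\Q_r^+$ are closed \cite[Theorem 2.5.2]{Nie}.

Put $\varphi_i(\xi)=|\xi-\widehat\xi_i|^2$. For compact $\Xi$, Wasserstein duality \cite{GK}, \cite[Lemma 2.1]{DHCLJ} states that
\begin{equation}\label{eq:dual}
\min\eqref{EP}=\max_{\lambda\ge0}\Big\{-\lambda\varepsilon^2+\frac1N\sum_{i=1}^N\min_\Xi\,(g+\lambda\varphi_i)\Big\}.
\end{equation}
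Let $\Q_r^{(k)}$ be the cone $\Q_r$ for the pieces $g_1^{(k)},\dots,g_J^{(k)}$. The hierarchy of \cite{DHCLJ} is
\begin{equation}\tag{AD$_r$}\label{AD}
\sup_{\lambda\ge0,\ \alpha\in\R^N}\Big\{-\lambda\varepsilon^2+\frac1N\sum_{i=1}^N\alpha_i\ :\ t+\lambda\varphi_i-\alpha_i\in\Q_r^{(k)}\ \text{ for all }i,k\Big\}.
\end{equation}
We set $\err_r=\min\eqref{EP}-\sup\eqref{AD}$, and define $\err_r^+$ in the same way from the cones $\Q_r^+$. Then $\err_r\ge\err_r^+\ge0$.

\subsection{Univariate Polynomials and Quadratic Forms}

The following facts are classical. See \cite{Nie} for (P1), \cite[Chapters 4, 7 and 8]{DL} for (P2)--(P4), and \cite[Theorem 8.2]{Tref} for (P5).
\begin{enumerate}
\item[(P1)] \emph{Markov--Luk\'acs.} A polynomial of degree $D$ that is non-negative on $[a,b]$ equals $\sigma_0+(x-a)(b-x)\sigma_1$. Here $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $D+1$.
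\item[(P2)] \emph{Markov, Bernstein, Chebyshev.} Let $\deg p\le D$ and $|p|\le1$ on $[-1,1]$. Then $|p'(x)|\le\min\{D^2,D/\sqrt{1-x^2}\}$ on $[-1,1]$, and $|p(x)|\le e^{D\sqrt{2s}}$ for $|x|\le1+s$. A trigonometric polynomial of degree $D$ bounded by $1$ is $D$-Lipschitz.
\item[(P3)] \emph{Dzyadyk--Freud.} For $F\in C^2[a,b]$ and $n\ge2$ there is a polynomial $p$ of degree at most $n$ such that, on $[a,b]$,
\[
|F-p|\le C\min\{\|F\|_\infty,\ \Omega_n^2\|F''\|_\infty\},\qquad\Omega_n(x)=\frac{\sqrt{(x-a)(b-x)}}n+\frac{b-a}{n^2}.
\]
The constant is absolute. (The theorem bounds $|F-p|(x)$ by a constant times the second modulus of smoothness of $F$ at $\Omega_n(x)$.)
\item[(P4)] \emph{Jackson kernel.} Normalize $\mathcal J_n(\phi)=c_n(\sin(n\phi/2)/\sin(\phi/2))^{10}$ to have integral $1$ over $[-\pi,\pi]$. It is an even, non-negative trigonometric polynomial of degree at most $5n$, and $\int_{-\pi}^\pi|n\phi|^8\mathcal J_n(\phi)\,d\phi\le C$.
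\item[(P5)] \emph{Square roots.} For $0<\nu,\beta\le1/2$ there is a polynomial $p$ of degree at most $C_M\nu^{-1/2}\log\frac1{\nu\beta}$ with $|p(x)^2-x-\nu|\le\beta$ on $[0,M]$. This is Bernstein's approximation theorem for $\sqrt{x+\nu}$, which is analytic and bounded in the Bernstein ellipse of $[0,M]$ with parameter $1+c_M\sqrt\nu$.
\end{enumerate}

\begin{proposition}[\textbf{Yuan's lemma} \cite{Yuan}]\label{prop:yuan}
If the maximum of two quadratic forms is non-negative everywhere, then some convex combination of them is positive semi-definite.
\end{proposition}

\section{Expectation Problems with Two Pieces: Convergence Rates}\label{sec:upper}

We first bound the degree in the lifted Positivstellensatz of \cite[Theorem 3.1]{DHCLJ} for two pieces. We then apply the bound to \eqref{AD}.

\subsection{Effective Positivity Representation for Two Pieces}

\begin{theorem}[\textbf{Effective lifted Positivstellensatz}]\label{thm:pos}
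Let Assumption~\ref{ass} hold and let $J=2$. Let $f\in\R[\xi]$ have degree at most $d$ and satisfy $f+\max\{g_1,g_2\}\ge0$ on $\Xi$. There are $C$ and $r_0$ such that the following hold for $r\ge r_0$.
\begin{enumerate}
\item[(a)] If LICQ holds, then $t+f+C(1+\|f\|)\,r^{-3}\log r\in\Q_r$.
\item[(b)] If LICQ holds, then $t+f+C(1+\|f\|)\,r^{-3}\in\Q_r^+$.
\item[(c)] If $f+\max\{g_1,g_2\}>0$ at all points of $\Xi$ where some $h_\ell$ vanishes, then $t+f+Cr^{-3}\in\Q_r$.
\end{enumerate}
In (a) and (b), $C$ and $r_0$ depend only on $h,g_1,g_2,\tau_1,\tau_2$ and $d$. In (c) they may also depend on $f$.
\end{theorem}

Constants in this subsection have the dependence just described. Fix $R\ge2$ such that all $R-1\pm\xi_i$ and $R-2-h_\ell$ lie in $\Q(h)$. Put
\[
p_j=\frac{f+g_j}{1+\|f\|},\qquad\bar m=m+L,\qquad R_0=2\sqrt{R\bar m},\qquad W=[-R-1,R+1]^m\times[0,R+4R_0^2]^L.
\]
The next two lemmas are proved in Appendix~\ref{app}. The first turns the values of the constraints into independent coordinates.

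\begin{lemma}[\textbf{Smooth extension}]\label{lem:ext}
There is $a_0\in[0,\frac12]$, zero in cases (a) and (b) and positive in case (c), and there are smooth functions $G_j,\chi_{j\ell}$ on $\R^m\times\R^L$ such that
\[
G_j(\xi,x)=p_j(\xi)+\sum_\ell\chi_{j\ell}(\xi,x)\,(x_\ell-h_\ell(\xi)-a_0),\qquad\max\{G_1,G_2\}\ge0\ \text{ on }W.
\]
These functions and their derivatives up to order three are bounded by $C$ on $W$.
\end{lemma}

The second says that constraints can be multiplied inside a quadratic module once they are slightly relaxed. Zhao and Gan \cite[Section 5]{ZG} also use square roots to remove products, by a different construction.

\begin{lemma}[\textbf{Products with a margin}]\label{lem:prod}
Let $s,a_1,\dots,a_k$ be fixed elements of a finitely generated Archimedean quadratic module. Let $0<\nu,\beta\le\frac12$ and $\nu_i\in[\nu,2]$. Then $(s+\beta)\prod_i(a_i+\nu_i)$ has a representation in the module of degree at most $C\nu^{-1/2}\log\frac1{\nu\beta}$, where $C$ does not depend on $\nu,\beta$ or the $\nu_i$.
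\end{lemma}

We now come to the step that uses $J=2$.

\begin{lemma}[\textbf{Yuan's lemma with a cubic error}]\label{lem:yuan}
Split $\{1,\dots,\bar m\}$ into sets $F$ and $Z$. Let $d_i\ge2R_0$ for all $i$, with $d_l\ge d_i$ whenever $l\in Z$ and $i\in F$. For $j=1,2$ let
\[
q_j(v)=q_j^0(v_F)+\sum_{i\in Z}c_{ji}v_i^2
\]
be quadratic polynomials with $|\partial_i\partial_lq_j|\le d_i$ for $i,l\in F$. Put $\Phi(v)=\sum_i|v_i|^3$, and suppose that $\max\{q_1,q_2\}+\Phi\ge0$ on $\mathcal D=\prod_i[-d_i,d_i]$.

Then there are $v^*$ with $|v^*|\le R_0$, numbers $\kappa,c_0\ge0$ and $\theta\in[0,1]$, and a quadratic form $A$ in $u=v-v^*$, such that
\begin{equation}\label{eq:comb}
\theta q_1+(1-\theta)q_2=A(u)+c_0+\kappa(R_0^2-|v|^2)-\Phi^*(v).
\end{equation}
Here $\Phi^*$ is the second-order Taylor polynomial of $\Phi$ at $v^*$. Moreover, one of the following holds, with $C_0$ depending only on $\bar m$.
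\begin{enumerate}
\item[(i)] $A\succeq-|u|^2$.
\item[(ii)] There are $\mu\ge1$, $s\in\R$, a unit vector $e$ supported in $F$, a linear form $\zeta(u)$ and a quadratic form $B(u)$ such that
\begin{gather*}
s\,(q_1-q_2)=2\mu\zeta+B,\qquad|s|\mu\le C_0\min\{\theta,1-\theta\},\\
P:=A+2\mu(e^\top u)\zeta\succeq\mu\zeta^2,\qquad|B|\le C_0\,(P/\mu+|u|^2).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a contact point near the origin.} For $\kappa\ge0$ let
\[
\Psi(\kappa)=\min_{\mathcal D}\big\{\max\{q_1,q_2\}+\Phi+\kappa(|v|^2-R_0^2)\big\}.
\]
This function is continuous, $\Psi(0)\ge0$, and testing $v=0$ shows that $\Psi(\kappa)\to-\infty$. Let $\kappa$ maximize it, and put $c_0=\Psi(\kappa)\ge0$. If $\kappa'>\kappa$ and $v'$ attains $\Psi(\kappa')$, then
\[
\Psi(\kappa)\ge\Psi(\kappa')\ge\Psi(\kappa)+(\kappa'-\kappa)(|v'|^2-R_0^2),
\]
so $|v'|\le R_0$. Letting $\kappa'\downarrow\kappa$ gives a point $v^*$ that attains $\Psi(\kappa)$ and has $|v^*|\le R_0$.

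Regard $\tilde q_j=q_j+\Phi^*+\kappa(|v|^2-R_0^2)-c_0$ as a polynomial in $u$. Since $|\Phi-\Phi^*|\le|u|^3$,
\begin{equation}\label{eq:touch}
\max_j\tilde q_j(0)=0,\qquad\max_j\tilde q_j(u)\ge-|u|^3\quad\text{whenever all }|u_i|\le d_i/2.
\end{equation}

\emph{Step 2: optimality conditions.} If only one $\tilde q_j$ vanishes at $0$, then \eqref{eq:touch} makes it a positive semi-definite form, and (i) holds with $\theta\in\{0,1\}$. So let both vanish at $0$. Write $b=\tilde q_1-\tilde q_2=b_1+b_2$, with $b_1$ a linear form and $b_2$ a quadratic form.

By \eqref{eq:touch}, a convex combination of the two gradients at $0$ vanishes. Thus $A=\theta\tilde q_1+(1-\theta)\tilde q_2$ is a quadratic form for some $\theta\in[0,1]$, which is \eqref{eq:comb}. If $b_1=0$, both $\tilde q_j$ are forms with non-negative maximum, and Proposition~\ref{prop:yuan} gives a $\theta$ for which (i) holds.

Let $b_1\ne0$. Near $0$, the set $\{b=0\}$ is a smooth hypersurface on which $A\ge-|u|^3$. Hence
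\begin{equation}\label{eq:ker}
A\ge0\quad\text{on }\ker b_1.
\end{equation}
Suppose that (i) fails. Let $-\mu<-1$ be the least eigenvalue of $A$, with unit eigenvector $e$. Exchanging $q_1$ and $q_2$ only changes the sign of $s$ in (ii), so we may assume $\theta\le\frac12$. By \eqref{eq:ker} we may choose $e$ with $b_1(e)>0$. Set
\[
\zeta=b_1/b_1(e),\qquad s=2\mu/b_1(e),\qquad B=s\,b_2.
\]
The vector $u-\zeta(u)e$ lies in $\ker b_1$, and $A(u-\zeta(u)e)=P(u)-\mu\zeta(u)^2$. Therefore $P\succeq\mu\zeta^2$.

\emph{Step 3: the eigenvector.} Let $i\in Z$. The variable $v_i$ enters $A$ only through $cv_i^2+3v_i^*|v_i^*|u_i+3|v_i^*|u_i^2$, for some real $c$. If $v_i^*\ne0$, the absence of linear terms in $A$ forces $c=-\frac32|v_i^*|$, so the coefficient of $u_i^2$ is positive. If $v_i^*=0$, the $i$th basis vector lies in $\ker b_1$, so that coefficient is non-negative by \eqref{eq:ker}. Hence $e$ is supported in $F$.

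The $F$-block of $A$ is the sum of a non-negative diagonal matrix and a symmetric matrix $A_0$ with $|(A_0)_{il}|\le d_i$. The eigenvalue equation gives $\mu|e_i|\le\sqrt{\bar m}\,d_i$ for $i\in F$. In particular $\mu\le\bar m\max_{i\in F}d_i$. Call an index $i$ \emph{wide} if $\bar md_i\ge\mu$. All indices in $Z$ are wide.

\emph{Step 4: bounds on $s$ and $B$.} Put $H=A+2\mu|u|^2\succeq\mu|u|^2$ and $c_1=1/(8\bar m)$. Let $z$ be supported on the wide indices, with $H(z)\le\mu/25$. Then $|z|\le\frac15$, and
\[
A(e+z)\le-\mu+2\mu|z|+H(z)\le-\mu/2.
\]
For $0<|\tau|\le c_1\mu$, the point $u=\tau(e+z)$ satisfies $|u_i|\le d_i/2$ by Step 3. It also satisfies $A(u)<-|u|^3$. So \eqref{eq:touch} forces $b(u)\ne0$. Moreover $b_1(e+z)\ne0$ by \eqref{eq:ker}, and this number is positive because the set of such $z$ is connected. Thus $\tau\mapsto b_1(e+z)+\tau b_2(e+z)$ has no zero in $[-c_1\mu,c_1\mu]$, that is,
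\begin{equation}\label{eq:noroot}
c_1\mu\,|b_2(e+z)|<b_1(e+z).
\end{equation}

At $u=-c_1\mu e$, \eqref{eq:noroot} gives $-2c_1\mu b_1(e)<b(u)<0$. Hence $\max_j\tilde q_j(u)=-c_1^2\mu^3+\theta|b(u)|$, and \eqref{eq:touch} yields
\begin{equation}\label{eq:slope}
\theta\,b_1(e)\ge c_1\mu^2/4.
\end{equation}
This is the required bound on $s$.

Next, $b_2(z)=\frac12(b_2(e+z)+b_2(e-z))-b_2(e)$, so \eqref{eq:noroot} gives $|b_2(z)|\le2b_1(e)/(c_1\mu)$. By homogeneity, $|b_2(z)|\le Cb_1(e)H(z)/\mu^2$ for every $z$ supported on the wide indices.

For arbitrary $u$, let $z$ be its projection onto the wide coordinates. In the remaining rows and columns, the entries of $A_0$ and $b_2$ are at most $\mu/\bar m$ in absolute value. Hence
\[
|b_2(u)-b_2(z)|\le\mu|u|^2\le H(u),\qquad H(z)\le H(u)+\mu|u|^2\le2H(u).
\]
Together with \eqref{eq:slope}, this gives $|b_2|\le Cb_1(e)H/\mu^2$, that is, $|B|\le CH/\mu$. Finally,
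\[
H=P-2\mu(e^\top u)\zeta+2\mu|u|^2\le P+\mu\zeta^2+3\mu|u|^2\le2P+3\mu|u|^2.\qedhere
\]
\end{proof}

We apply the lemma to linear functionals. Let $n$ be a large integer. Put $\Lambda=\log n$ in case (a) and $\Lambda=1$ in cases (b) and (c), and let $\nu=\Lambda^2/n^2$. Define polynomials $w_1,\dots,w_{\bar m},T\in\R[\xi,t]$ and intervals $I_i$ by
\begin{gather*}
w_i=\xi_i,\quad I_i=[-R,R]\quad(i\le m),\qquad w_{m+\ell}=h_\ell+a_0+n^{-3},\quad I_{m+\ell}=[-\nu,R]\quad(\ell\le L),\\
T=\frac{t+f+n^{-3}}{1+\|f\|}.
\end{gather*}

\begin{definition}[Admissible functional]
Let $\T_D$ be the convex cone generated by the products $p(w,t)^2\prod_i\pi_i(w_i)$, where $p$ and the $\pi_i$ have degree at most $D$ and $\pi_i\ge0$ on $I_i$. A linear functional is \emph{$D$-admissible} if it is non-negative on $s\,\T_D$ for each $s\in\{1,w_{m+1},\dots,w_{\bar m},T-p_1,T-p_2\}$.
\end{definition}

Note that $\T_D\T_{D'}\subseteq\T_{D+D'}$. If $\E$ is admissible and $\pi$ lies in one of these cones, then the bilinear form $\E(\pi pp')$ obeys the Cauchy--Schwarz inequality, within the degree bounds.

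\begin{proposition}[\textbf{Local estimate}]\label{prop:local}
Let $\E$ be $5n$-admissible with $\E(1)=1$. Let $y\in[-R,R]^m\times[0,R]^L$ and $\rho\ge1/n$ satisfy
\[
\E\big((w_i-y_i)^4\big)\le\rho^4\quad(i\le m),\qquad\E\big((w_i-y_i)^4\big)\le(\rho\sqrt{y_i}+\Lambda\rho^2)^4\quad(i>m).
\]
Then $\E(T)\ge-C(\Lambda\rho^3+\Lambda^4\rho^4)$.
\end{proposition}

\begin{proof}
For $|y_i'|\le R$ we have $4R^2-(w_i-y_i')^2\in\T_2$. So multiplying a polynomial $p$ of bounded degree by $w_i-y_i'$ increases $\E(p^2)$ by a factor of at most $4R^2$. In particular, $\E$ is bounded on polynomials in $w$ of bounded degree and coefficients, and $\E(T)\ge\E(p_1)\ge-C$. We may therefore assume that $\Lambda\rho\le1/(2R_0)$.

\emph{Step 1: rescaling.} Let $Z=\{i>m:y_i\le4R_0^2\Lambda\rho^2\}$ and let $F$ be its complement. For $i\le m$ put $\Delta_i=\rho$. For the other $i\in F$ put $\Delta_i=\rho\min\{1,\sqrt{\Lambda y_i}\}$. Define variables $v_i$ and widths $d_i$ by
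\[
w_i=y_i+\Delta_iv_i,\quad d_i=\frac{\Delta_i}{\Lambda\rho^2}\quad(i\in F),\qquad
w_i=4R_0^2\Lambda\rho^2v_i^2,\quad d_i=\frac1{\Lambda\rho}\quad(i\in Z).
\]
The $d_i$ satisfy the conditions of Lemma~\ref{lem:yuan}. For $i\in F$ we have $\Delta_id_i\le1$, and also $\Delta_id_i\le y_i$ if $i>m$. Hence $v\mapsto w$ maps $\mathcal D$ into $W$.

For $i\in F$ with $i>m$ we have $\rho\sqrt{y_i}+\Lambda\rho^2\le2\sqrt R\,\Delta_i$. For $i\in Z$ we have $\E(w_i^2)^{1/2}\le12R_0^2\Lambda\rho^2$. Therefore
\begin{equation}\label{eq:mom}
\E(v_i^4)\le16R^2\quad\text{for all }i,\qquad\E(|v|^2)\le R_0^2.
\end{equation}

For $i\in Z$, the variable $v_i$ is a formal square root adjoined to $\R[\xi,t]$. We extend $\E$ by zero on the terms that are odd in some $v_i$ with $i\in Z$. If $p=p^0+\sum_{i\in Z}p^iv_i$ with $p^0,p^i\in\R[w]$, then
\begin{equation}\label{eq:sq}
\E(\pi p^2)=\E\big(\pi\,(p^0)^2\big)+\sum_{i\in Z}\E\big(\pi\,(p^i)^2v_i^2\big)\ge0
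\end{equation}
for $\pi\in\T_n$ and coefficients of degree at most $2n$, because $v_i^2$ is a positive multiple of $w_i$.

\emph{Step 2: quadratic models.} Let $y'$ be $y$ with its $Z$-coordinates replaced by $0$. Take the second-order Taylor polynomial of $G_j$ at $y'$ and delete the quadratic monomials that contain a $Z$-coordinate. Write the result as $\delta q_j(v)$, where $\delta=C_1\Lambda\rho^3$. On $\mathcal D$,
\begin{align*}
|G_j-\delta q_j|&\le C\big(|w_F-y_F|^3+|w_Z||w_F-y_F|+|w_Z|^2\big)\\
&\le C\big(\rho^3|v_F|^3+\Lambda\rho^3|v_Z|^2|v_F|+\Lambda^2\rho^4|v_Z|^4\big)\le C\Lambda\rho^3\,\Phi(v).
\end{align*}
Also $|\partial_i\partial_lq_j|\le C\Delta_i\rho/\delta$ for $i,l\in F$. So Lemma~\ref{lem:yuan} applies once $C_1$ is a large enough constant.

We claim that whenever $\vartheta$ and $1-\vartheta$ lie in $\T_n$,
\begin{equation}\label{eq:red}
\E(T)\ge\delta\,\E\big(\vartheta q_1+(1-\vartheta)q_2\big)-C\Lambda\rho^3.
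\end{equation}
Admissibility gives $\E(T)\ge\E(\vartheta p_1+(1-\vartheta)p_2)$, so we must compare $p_j$ with $\delta q_j$.

In Lemma~\ref{lem:ext}, replace each $\chi_{j\ell}$ by its second-order Taylor polynomial at $y'$. The right-hand side becomes a polynomial in $(\xi,x)$, of bounded degree and coefficients, that agrees with $G_j$ to second order at $y'$. Now substitute $x_\ell=w_{m+\ell}$. We find that $p_j-\delta q_j$ is the sum of two parts. One is $n^{-3}$ times a polynomial of bounded degree and coefficients. The other is a bounded combination of monomials in $w-y'$, each of which has degree at least three, or has degree two and contains a $Z$-coordinate.

Each such monomial is a product $M_1M_2$, where $M_1$ is one coordinate and $M_2$ is divisible by a $Z$-coordinate or by a product of two $F$-coordinates. By \eqref{eq:mom}, $\E(M_1^2)\le C\rho^2$ and $\E(M_2^2)\le C\Lambda^2\rho^4$. Hence
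\[
|\E(\vartheta M_1M_2)|^2\le\E(\vartheta M_1^2)\,\E(\vartheta M_2^2)\le\E(M_1^2)\,\E(M_2^2)\le C\Lambda^2\rho^6.
\]
In the same way, the first part contributes at most $Cn^{-3}\le C\rho^3$. These bounds also hold for $1-\vartheta$, which proves \eqref{eq:red}.

It remains to choose $\vartheta$ with $\E(\vartheta q_1+(1-\vartheta)q_2)\ge-C$. By \eqref{eq:comb} and \eqref{eq:mom},
\begin{equation}\label{eq:const}
\E\big(\theta q_1+(1-\theta)q_2\big)\ge\E(A)-C.
\end{equation}
In case (i) of Lemma~\ref{lem:yuan} we take $\vartheta=\theta$, since $\E(A)\ge-\E(|u|^2)\ge-C$. Assume case (ii) from now on.

\emph{Step 3: a variable weight.} Put $\varrho=\mu/(4C_0)$ and $\beta=c\varrho$, where $c$ is a small constant. For $i\in F$, apply (P3) on $I_i$ to $\beta\sin(u_i/\beta)$, viewed as a function of $w_i$. Call the resulting polynomial $\omega_i$. Then $|\omega_i|\le C\beta$ on $I_i$, and we fix $c$ so that $|\omega_i|\le\varrho/\bar m$.

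On $I_i$ we have $\Omega_n^2\le C\Delta_i^2(1+|v_i|)$. This is clear for $i\le m$. For $i>m$ it follows from
\[
\Omega_n^2\le C\big(n^{-2}(w_i+\nu)+n^{-4}\big)\le C\big(\rho^2y_i+\rho^2\Delta_i|v_i|+\Lambda^2\rho^4\big).
\]
Thus $|\omega_i-\beta\sin(u_i/\beta)|\le C(1+|v_i|)/\beta$. Since $|\beta\sin(u_i/\beta)-u_i|\le u_i^2/\beta$ and $\mu\ge1$, we get, on $I_i$,
\[
\mu^2(\omega_i-u_i)^2\le C(1+v_i^4),\qquad\omega_i^4\le C(1+v_i^4).
\]
These are univariate polynomial inequalities of degree at most $4n$, so $\E$ preserves them.

Put $\omega=\sum_{i\in F}e_i\omega_i$. Then $\varrho\pm\omega\in\T_n$. The polynomials $\sum_i\omega_i^2-\omega^2$ and $\sum_i(\omega_i-u_i)^2-(\omega-e^\top u)^2$ are sums of squares, and $2\E(\omega_i^2v_l^2)\le\E(\omega_i^4)+\E(v_l^4)$. With \eqref{eq:mom} and \eqref{eq:sq} this gives
\begin{equation}\label{eq:omega}
\mu\,\E\big((\omega-e^\top u)^2\big)\le C,\qquad\E\big((1+\omega^2)|u|^2\big)\le C.
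\end{equation}

Take $\vartheta=\theta+s\omega$. Both $\vartheta$ and $1-\vartheta$ lie in $\T_n$, because $|s|\varrho\le\min\{\theta,1-\theta\}$. By \eqref{eq:const}, it suffices to bound from below the value of $\E$ on
\begin{equation}\label{eq:key}
A+\omega(2\mu\zeta+B)=P+2\mu(\omega-e^\top u)\zeta+\omega B.
\end{equation}
Completing the square and using \eqref{eq:omega},
\[
\E\big(2\mu(\omega-e^\top u)\zeta\big)\ge-\tfrac12\E(\mu\zeta^2)-C\ge-\tfrac12\E(P)-C.
\]

For the last term of \eqref{eq:key}, choose vectors $z,z'$ of linear forms in $u$ with $|z|^2=C_0P/\mu$ and $|z'|^2=C_0|u|^2$. Since $|B|\le|z|^2+|z'|^2$, we can write
\[
B=z^\top B_1z+2z^\top B_2z'+z'^\top B_3z',
\]
where the matrices have operator norm at most $1$ and $B_1,B_3$ are symmetric. (Extend the form $B$ from the range of $u\mapsto(z,z')$ by zero on the orthogonal complement.) Now
\begin{align*}
\omega\,z^\top B_1z+\varrho|z|^2&=\tfrac12(\varrho+\omega)\,z^\top(I+B_1)z+\tfrac12(\varrho-\omega)\,z^\top(I-B_1)z,\\
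2\omega\,z^\top B_2z'+\varrho|z|^2+\varrho^{-1}\omega^2|z'|^2&=\varrho^{-1}|\varrho z+\omega B_2z'|^2+\varrho^{-1}\omega^2z'^\top(I-B_2^\top B_2)z',\\
\omega\,z'^\top B_3z'+\tfrac12(1+\omega^2)|z'|^2&=\tfrac12|\omega z'+B_3z'|^2+\tfrac12z'^\top(I-B_3^2)z'.
\end{align*}
By \eqref{eq:sq}, $\E$ is non-negative on the three right-hand sides. Since $2\varrho|z|^2=P/2$ and $\varrho^{-1}\le4C_0$, \eqref{eq:omega} gives $\E(\omega B)\ge-\frac12\E(P)-C$. So $\E$ is at least $-C$ on \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
If $f+\max\{g_1,g_2\}>0$ on all of $\Xi$, then (c) follows from Putinar's theorem, as in \cite[Theorem 3.1]{DHCLJ}. In every other case to be treated, $\Xi$ has a point where all $h_\ell$ are positive, so the cones are closed. Let $\cL$ be a linear functional that is non-negative on $\Q_r$, or on $\Q_r^+$ in case (b). Put $n=\lfloor r/C_2\rfloor$ for a large constant $C_2$. By separation, it suffices to prove
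\begin{equation}\label{eq:goal}
\cL(T)\ge-C\Lambda n^{-3}\cL(1).
\end{equation}

\emph{Step 1: $\cL$ is $10n$-admissible.} By (P1), an element of $\T_{10n}$ is a sum of squares of degree $O(n)$, each multiplied by some of the factors
\[
R\pm\xi_i,\qquad R-w_{m+\ell},\qquad w_{m+\ell}+\nu.
\]
Each factor is a fixed element of $\Q(h)$ plus a constant in $[\nu,2]$. Up to positive scalars, the polynomials $1$, $w_{m+\ell}$ and $T-p_j$ have the form $s+n^{-3}$ with $s\in\{0,h_\ell+a_0,t-g_j\}$.

In case (a), Lemma~\ref{lem:prod} represents the required products in degree $C\nu^{-1/2}\log n=Cn$. This is the reason for the choice $\Lambda=\log n$. In case (c) the added constants are at least $a_0$, so degree $C\log n$ suffices.

In case (b), multiply $s+n^{-3}$ by the factors $w_{m+\ell}+\nu$ and expand. The result is a non-negative combination of polynomials $s'+n^{-C}$, where $s'$ is zero or a product of $h_\ell$'s and at most one $t-g_j$. Each $s'$ lies in the enlarged module. Lemma~\ref{lem:prod} then handles the remaining factors, whose added constants are at least $1$.

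In all cases the total degree is $O(n)$, which is at most $2r$ if $C_2$ is large.

\emph{Step 2: a partition of unity.} Parametrize $I_i$ by $z_i(\phi)=\bar c_i+\bar r_i\cos\phi$, where $\bar c_i$ is its midpoint and $\bar r_i$ its half-length. For $\psi\in[0,\pi]$ put
\[
\cK_i(z_i(\phi),\psi)=\mathcal J_n(\phi-\psi)+\mathcal J_n(\phi+\psi).
\]
Then $\cK_i(\cdot,\psi)$ is a polynomial of degree at most $5n$, non-negative on $I_i$, and $\int_0^\pi\cK_i(\cdot,\psi)\,d\psi=1$.

For $i\le m$ let $y_i(\psi)=z_i(\psi)$ and $s_i(\psi)=1/n$. For $i>m$ let $y_i(\psi)=\max\{z_i(\psi),0\}$ and $s_i(\psi)=\sqrt{y_i(\psi)}/n+\Lambda/n^2$. In both cases $\bar r_i|\sin\psi|\le Cns_i(\psi)$, so Taylor's formula gives
\[
|z_i(\phi)-z_i(\psi)|\le Cs_i(\psi)\big(n|\phi-\psi|+n^2|\phi-\psi|^2\big).
\]
For $i>m$ and $x\ge0$ we also have $|x-y_i(\psi)|\le|x-z_i(\psi)|$. By (P4), the polynomial
\[
S_i(x)=\int_0^\pi\cK_i(x,\psi)\Big(\frac{x-y_i(\psi)}{s_i(\psi)}\Big)^4d\psi
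\]
is therefore at most $C$ on $I_i$ if $i\le m$, and on $[0,R]$ if $i>m$. By (P1) and admissibility, $\cL(S_i(w_i))\le C\cL(1)$.

\emph{Step 3: summing the local estimates.} For $\psi\in[0,\pi]^{\bar m}$ let
\[
\cK_\psi=\prod_i\cK_i(w_i,\psi_i)\in\T_{5n},\qquad\Gamma_\psi=1+\sum_i\Big(\frac{w_i-y_i(\psi_i)}{s_i(\psi_i)}\Big)^4.
\]
Suppose that $\cL(\cK_\psi)>0$. Then $\E=\cL(\cK_\psi\,\cdot\,)/\cL(\cK_\psi)$ satisfies the hypotheses of Proposition~\ref{prop:local} with $\rho=\E(\Gamma_\psi)^{1/4}/n$. Since $\E(\Gamma_\psi)\ge1$ and $\Lambda^3\le Cn$, we obtain
\[
\cL(\cK_\psi T)\ge-C\Lambda n^{-3}\cL(\cK_\psi\Gamma_\psi).
\]
This also holds if $\cL(\cK_\psi)=0$, because then $\cL(\cK_\psi T)=0$ by Cauchy--Schwarz. We have $\int\cK_\psi\,d\psi=1$ and $\int\cK_\psi\Gamma_\psi\,d\psi=1+\sum_iS_i(w_i)$. Integrating over $\psi$ gives \eqref{eq:goal}.
\end{proof}

\subsection{Rate of the Hierarchy of SDPs}

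\begin{theorem}[\textbf{Convergence rate for two-piece losses}]\label{thm:rate}
For the problem \eqref{EP}, let Assumption~\ref{ass} hold, let $J=2$ and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If LICQ holds, there are $C$ and $r_0$, independent of $\varepsilon$, $N$ and the sample, such that for $r\ge r_0$,
\[
\err_r\le C(1+\varepsilon^{-1})\,\frac{\log r}{r^3},\qquad\err_r^+\le C(1+\varepsilon^{-1})\,\frac1{r^3}.
\]
\item[(b)] Let $\lambda^\star$ be optimal in \eqref{eq:dual}. Suppose that, for each $i$, all $h_\ell$ are positive at every minimizer of $g+\lambda^\star\varphi_i$ on $\Xi$. Then $\err_r=O(r^{-3})$, with a constant that depends on the instance.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda^\star$ be optimal in \eqref{eq:dual}. Put $\alpha_i^\star=\min_\Xi(g+\lambda^\star\varphi_i)$ and $f_i=\lambda^\star\varphi_i-\alpha_i^\star$. Then $f_i+\max_jg_j^{(k)}\ge f_i+g\ge0$ on $\Xi$ for all $i,k$. If $t+f_i+\gamma\in\Q_r^{(k)}$ for all $i,k$, then $(\lambda^\star,(\alpha_i^\star-\gamma)_i)$ is feasible for \eqref{AD}, and $\err_r\le\gamma$. The same holds for $\err_r^+$. Part (b) now follows from Theorem~\ref{thm:pos}(c).

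For (a), let $M$ be a Lipschitz constant of $g$ on $\Xi$. Since $\min_\Xi g\le\alpha_i^\star\le g(\widehat\xi_i)$,
\[
\mathbb E^{\widehat{\mathbb P}}[g]-M\varepsilon\le\min\eqref{EP}\le-\lambda^\star\varepsilon^2+\mathbb E^{\widehat{\mathbb P}}[g].
\]
So $\lambda^\star\le M/\varepsilon$ and $\|f_i\|\le C(1+\varepsilon^{-1})$. Apply Theorem~\ref{thm:pos}(a) and (b) with $d=2$.
\end{proof}

Part (a) covers the revenue model of \cite[Section 5.1]{DHCLJ}, where $J=2$ and $\Xi$ is an interval given by two linear constraints.

\section{Piecewise Polynomials with Matching Lower Bounds}\label{sec:lower}

The examples rest on one observation: the multipliers of the pieces behave like convex weights that cannot change quickly.

\begin{lemma}[\textbf{Slow variation of the multipliers}]\label{lem:slow}
Let $0<\tau\le1$ and $p_1,\dots,p_J\in\R[\xi]$. Let $\eta_j\in\R[\xi,t]$ have degree at most $D$, be non-negative on $\Xi\times\R$, and satisfy
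\begin{equation}\label{eq:cert}
\sum_j\eta_j(\xi,t)\,(t-p_j(\xi))\le t+\gamma\qquad\text{on }\Xi\times[-\tau,\tau].
\end{equation}
Let $\xi(\phi)$ be a curve in $\Xi$ whose coordinates are trigonometric polynomials of degree at most one. Let $t_0>0$ satisfy $\gamma\le t_0\le\tau/(8D^2)$, and suppose that $|p_j(\xi(\phi))|\le t_0+\frac\tau8\sin^2\phi$ for all $j$ and $\phi$. Then the functions $\theta_j(\phi)=\eta_j(\xi(\phi),0)$ satisfy
\[
\Big|\sum_j\theta_j(0)-1\Big|\le CD\sqrt{t_0},\qquad|\theta_j(\phi)-\theta_j(0)|\le CD\big(|\phi|+\sqrt{t_0}\big)\quad\text{for }|\phi|\le1/D.
\]
The constant depends only on $\tau$ and $J$.
\end{lemma}

\begin{proof}
Put $t(\phi)=2t_0+\frac\tau4\sin^2\phi\le\tau/2$. For $t\in[t(\phi),\tau]$ we have $t-p_j(\xi(\phi))\ge t/2$ and $t+\gamma\le3t/2$. So $0\le\eta_j(\xi(\phi),t)\le3$ there. By (P2), the trigonometric polynomial $\eta_j(\xi(\phi),t(\phi))$ is $6D$-Lipschitz.

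Let $|\phi|\le1/D$, so that $t(\phi)\le\tau/(2D^2)$. The Chebyshev and Markov inequalities give $|\eta_j|\le C$ and $|\partial_t\eta_j|\le CD^2$ at $(\xi(\phi),t)$ for all $t\in[-\tau/D^2,\tau]$. Hence $|\theta_j(\phi)-\theta_j(0)|\le6D|\phi|+CD^2(t_0+\phi^2)$, which implies the second claim.

At $\xi(0)$ and for $|t|\le\tau/D^2$, \eqref{eq:cert} now gives $(\sum_j\theta_j(0)-1)\,t\le Ct_0+CD^2t^2$. Taking $t=\pm\sqrt{\tau t_0}/D$ proves the first claim.
\end{proof}

\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
For the problem \eqref{EP}, let $\Xi=\{\xi\in\R^m:1-|\xi|^2\ge0\}$, $N=K=1$ and $\widehat\xi_1=0$. Fix any valid $\tau_1,\tau_2$. In each case below, the stated bound holds for some $c>0$ and all large $r$.
\begin{enumerate}
\item[(a)] Let $m=3$, $0<\varepsilon<1$, and
\[
g_1=\xi_1(1-|\xi|^2)-|\xi|^2,\qquad g_2=-\xi_1\xi_2^2-|\xi|^2.
\]
Then $\err_r\ge c\,r^{-3}\log r$.
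\item[(b)] Let $m=2$, $\varepsilon>0$, $g_1=\xi_1^3+|\xi|^4$ and $g_2=-\xi_1\xi_2^2+|\xi|^4$. Then $\err_r\ge\err_r^+\ge c\,r^{-3}$.
\item[(c)] Let $m=2$, $\varepsilon>0$, and $g_j=\operatorname{Re}\big(e^{2\pi\mathrm ij/3}(\xi_1+\mathrm i\xi_2)^2\big)-\frac14|\xi|^2$ for $j=1,2,3$. Then $\err_r\ge\err_r^+\ge c\,r^{-2}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:rate}, the error in (a) is $\Theta(r^{-3}\log r)$, while $\err_r^+=O(r^{-3})$ on the same instance. In (b) we have $g\ge|\xi|^4$, so the origin is the only minimizer of the dual subproblem. Both errors are therefore $\Theta(r^{-3})$.

\begin{proof}
Put $D=4r$. Setting $t=0$ in \eqref{eq:cert} gives
\begin{equation}\label{eq:zero}
\sum_j\eta_j(\xi,0)\,p_j(\xi)\ge-\gamma\qquad\text{on }\Xi.
\end{equation}

[\emph{Part (a)}]. Let $p_j=g_j+|\xi|^2$. On $\Xi$ we have $\max\{p_1,p_2\}\ge0$, and both $p_j$ vanish when $\xi_1=0$. So $\min\eqref{EP}=-\varepsilon^2$, attained by the Dirac measure at $(0,0,\varepsilon)$.

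Let $(\lambda,\alpha)$ be feasible for \eqref{AD}. Then $g+\lambda|\xi|^2\ge\alpha$ on $\Xi$. Evaluating at $0$ and at $(0,0,1)$ shows that $-\alpha\ge0$ and $\lambda-1-\alpha\ge0$. The gap of this feasible point is
\[
\gamma_0=\varepsilon^2(\lambda-1-\alpha)+(1-\varepsilon^2)(-\alpha).
\]
Hence $(\lambda-1)|\xi|^2-\alpha\le\gamma:=\gamma_0/\min\{\varepsilon^2,1-\varepsilon^2\}$ on $\Xi$.

Substitute $t-|\xi|^2$ for $t$ in the certificate. Since $\tau_1>0$ and $\tau_2<-1$, we obtain \eqref{eq:cert} with $\tau=\min\{1,\tau_1,-1-\tau_2\}$. The multipliers $\eta_1,\eta_2$ have degree at most $D$ and are non-negative on all of $\R^4$. It suffices to show that $\gamma\ge cD^{-3}\log D$, so we may assume $\gamma\le t_0:=D^{-5/2}$.

\emph{The weights are nearly constant in a boundary layer.} Let $X=c_2D^{-2}\log D$, with $c_2$ to be chosen. Put
\[
u_j(z)=\eta_j\big((0,\sqrt X,z),0\big),\qquad z_0=\sqrt{1-X},\qquad z_1=\sqrt{1-2X}.
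\]
Lemma~\ref{lem:slow}, applied to constant curves, gives
\begin{equation}\label{eq:sum}
|u_1+u_2-1|\le CD^{-1/4}\qquad\text{on }[-z_0,z_0].
\end{equation}
Let $s=(\log D)^2/(128D^2)$, so that $e^{D\sqrt{2s}}=D^{1/8}$. By (P2), $u_1+u_2\le2$ for $|z|\le(1+s)z_0$ when $D$ is large. The $u_j$ are non-negative outside the ball as well, so $0\le u_2\le2$ on this longer interval. Bernstein's inequality gives $|u_2'|\le C_3D^2/\log D$ on $[-z_0,z_0]$, with $C_3$ absolute. Choose $c_2=1/(10C_3)$. Since $z_0-z_1\le X$,
\begin{equation}\label{eq:flat}
|u_2(z_0)-u_2(z_1)|\le\tfrac1{10}.
\end{equation}

\emph{An accurate certificate must change them.} For $x\in\{0,X\}$ put $a=\sqrt{1-X-x}$, and consider the circle $\xi(\phi)=(a\sin\phi,\sqrt X,a\cos\phi)$ in $\Xi$. On it, $p_1=ax\sin\phi$ and $p_2=-aX\sin\phi$. Lemma~\ref{lem:slow} applies for large $D$, because $X|\sin\phi|\le2X^2/\tau+\frac\tau8\sin^2\phi$.

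Use \eqref{eq:zero} at $\phi=c_3/D$ and at $\phi=-c_3/D$, where $0<c_3\le1$. Together with the lemma, this gives
\[
|x\,u_1(a)-X\,u_2(a)|\le CX(c_3+D^{-1/4})+4\gamma D/c_3.
\]
Fix $c_3$ so that the first term is at most $X/20$ for large $D$. Suppose that $\gamma\le c_3X/(80D)$. Then the right-hand side is at most $X/10$.

The choice $x=0$ gives $u_2(z_0)\le\frac1{10}$. The choice $x=X$ gives $|u_1(z_1)-u_2(z_1)|\le\frac1{10}$, so $u_2(z_1)\ge\frac25$ by \eqref{eq:sum}. This contradicts \eqref{eq:flat}. Hence $\gamma>c_2c_3D^{-3}(\log D)/80$.

[\emph{Parts (b) and (c)}]. Let $p_j=g_j$. We have $g(0)=0$, with $g\ge|\xi|^4$ in (b) and $g\ge|\xi|^2/4$ in (c). So $\min\eqref{EP}=0$. A feasible point of the hierarchy built on $\Q_r^+$ has $\alpha\le0$ and gap $\gamma_0=\lambda\varepsilon^2-\alpha$. Collect the terms of its certificate that carry the factor $t-g_j$. This gives \eqref{eq:cert} with $\gamma=\gamma_0/\min\{1,\varepsilon^2\}$, $\tau=\min\{1,\tau_1,-\tau_2\}$, and $\eta_j\ge0$ on $\Xi\times\R$.

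Let $\bar p_j$ be the homogeneous part of $p_j$ of lowest degree. Its degree is $d=3$ in (b) and $d=2$ in (c). Every convex combination of the $\bar p_j$ takes a negative value: in (b) it is odd and non-zero, and in (c) it has negative trace. By compactness there is $c_4>0$ such that, for all $\theta\ge0$ with $\sum_j\theta_j\ge\frac12$, some unit vector $v$ has $\sum_j\theta_j\bar p_j(v)\le-c_4$.

Let $s=c_5/D$ for a small constant $c_5$. We may assume $\gamma\le t_0:=s^2$. Since $|p_j|\le2|\xi|^2$ on $\Xi$, Lemma~\ref{lem:slow} applies to the curve $\frac{\sqrt\tau}4(\sin\phi)\,v$ for each unit vector $v$. So the numbers $\theta_j=\eta_j(0,0)$ have sum in $[\frac12,2]$, and $|\eta_j(sv,0)-\theta_j|\le Cc_5$. Choose $v$ for this $\theta$ as above. Then \eqref{eq:zero} at $\xi=sv$ gives $-\gamma\le s^d(-c_4+Cc_5)$. For small $c_5$ we get $\gamma\ge c_4s^d/2$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

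For two-piece losses on Archimedean supports satisfying LICQ, the convergence theorem of \cite{DHCLJ} can be strengthened to the rate $r^{-3}\log r$, and in the worst case no further. Our constants are not explicit, and the following questions remain open.
\begin{itemize}
\item How do the best constants depend on the dimension and on the degrees?
\item Does the logarithm occur for a fixed instance with $m=2$?
\item Can the factor $1+\varepsilon^{-1}$ in Theorem~\ref{thm:rate}(a) be removed?
\end{itemize}

\appendix
\section{Technical Details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Write $y_\ell=x_\ell-h_\ell(\xi)-a_0$. It suffices to find a smooth map $\pi(\xi,x)$ and a constant $c>0$ with two properties: $\pi=\xi$ when $y=0$, and $\max_jp_j(\pi)\ge0$ at the points of $W$ with $|y|\le c$. Indeed, put $G_j=p_j\circ\pi+M|y|^2$. For large $M$ we have $\max_jG_j\ge0$ on $W$. The functions $\chi_{j\ell}(\xi,x)=\int_0^1\partial_{x_\ell}G_j(\xi,x-sy)\,ds$ give the stated identity.

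[\emph{Cases (a) and (b)}]. By LICQ, each point of $\Xi$ has a neighbourhood on which the gradients active at that point stay independent, and the other constraints stay above a positive constant. On it there are smooth vector fields $V_1,\dots,V_L$ with $\nabla h_k^\top V_\ell=\delta_{k\ell}$ for every active $k$ and every $\ell$. A finite partition of unity yields compactly supported fields $V_\ell$, an open set $O\supseteq\Xi$ and $c'>0$ such that
\[
\nabla h_k^\top V_\ell=\delta_{k\ell}\qquad\text{on }O\cap\{h_k<c'\}.
\]
Let $\pi(\xi,x)$ be the position at time $1$ of the trajectory of $\sum_\ell y_\ell V_\ell$ that starts at $\xi$. The vector $y$ is held fixed along the trajectory.

Let $(\xi,x)\in W$ with $|y|$ small. All $h_\ell(\xi)\ge-|y|$, so by compactness $\xi$ is close to $\Xi$. The trajectory therefore stays in $O$, and each $h_k$ changes by $O(|y|)$ along it. If $h_k(\xi)\ge c'/2$, then $h_k(\pi)>0$. Otherwise $h_k(\pi)=h_k(\xi)+y_k=x_k\ge0$. Thus $\pi\in\Xi$. The map $\pi$ depends only on $h$, and the $p_j$ have bounded degree and coefficients, so the bounds are uniform in $f$.

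[\emph{Case (c)}]. For small $a_0>0$, we have $\max_jp_j\ge0$ at all $\xi\in[-R-1,R+1]^m$ with $\min_\ell h_\ell(\xi)\ge-2a_0$. Otherwise, counterexamples would lie outside $\Xi$ and, as $a_0\to0$, accumulate at a point with $\min_\ell h_\ell=0$ and $\max_jp_j\le0$. The hypothesis excludes such a point. Take $\pi=\xi$ and $c=a_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Let $\mathcal M_D$ be the set of elements of the module with a representation of degree at most $D$. Choose $M>0$ such that all $M-a_i$ lie in the module. Then so does
\[
a_i(M-a_i)=\big(a_i^2(M-a_i)+(M-a_i)^2a_i\big)/M.
\]
By (P1), $\pi(a_i)\in\mathcal M_{C(1+\deg\pi)}$ for every polynomial $\pi\ge0$ on $[0,M]$.

Let $\mathcal U$ consist of the products $\prod_{i\in S}(a_i+\nu/2)$ and their multiples by $s$, for $S\subseteq\{1,\dots,k\}$. These have bounded degree and coefficients. As the module is Archimedean, there is a constant $M'$ with $M'-u^2\in\mathcal M_C$ for all $u\in\mathcal U$.

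Fix $0<\beta'\le\frac12$ and put $D=\nu^{-1/2}\log\frac1{\nu\beta'}$. We show by induction on $|S|$ that $u+C\beta'\in\mathcal M_{CD}$ for all $u\in\mathcal U$. This is clear for $S=\emptyset$. For the inductive step, (P5) lets us write $a_i+\nu/2=p^2+e$, where $p$ and $e$ are polynomials in $a_i$ of degree at most $CD$, and where $\beta'^2-e^2$ and $M+2-p^2$ lie in $\mathcal M_{CD}$. The claim for $(a_i+\nu/2)u$ follows from the claim for $u$ and the identities
\begin{align*}
p^2u+C\beta'(M+2)&=p^2(u+C\beta')+C\beta'(M+2-p^2),\\
2eu+\beta'(1+M')&=(e+\beta'u)^2/\beta'+(\beta'^2-e^2)/\beta'+\beta'(M'-u^2).
\end{align*}

Finally, write $a_i+\nu_i=(a_i+\nu/2)+(\nu_i-\nu/2)$ and expand $(s+\beta)\prod_i(a_i+\nu_i)$. We obtain a constant of size at least $\beta(\nu/2)^k$, plus a combination of elements of $\mathcal U$ with bounded non-negative coefficients. With $\beta'=c\beta\nu^k$ and $c$ small, the constant absorbs all the errors $C\beta'$.
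\end{proof}

\end{document}
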